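# EXACT CHANGE ESTIMATION IN RANDOM FIELDS: A TRICHOTOMY FOR BOREL CLASSES OF REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the region of largest change between two distributions can be found exactly from two samples of size $n$. We treat every Borel-parametrized class of regions, for absolute and relative change, assuming that the largest change is attained. The empirical maximizer is exactly consistent if and only if any two points are separated by finitely many regions. Some randomized estimator is exactly consistent if and only if the class has countably many traces on every countable set. Its error probability can then be made eventually smaller than $e^{-\psi(n)}$, for any prescribed $\psi(n)=o(n)$. For all other classes, no estimator guarantees an average linear cost of any fixed order $o(n^{-1/2})$.

*Index Terms* - Nonparametric change estimation, Exact consistency, Lower bounds, Countable traces.

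## 1. INTRODUCTION

A fusion center receives the locations of alarmed sensors in two data collections. It must select, from a given class of regions, the one whose probability has changed most. The regions might be disks, polygons on a map, or curves along which a pollutant travels. Nothing is known about the two distributions.

He, Tong and Swami [1] proposed selecting the region of largest empirical change. Their Theorem 1 states that, if the class has finite VC-dimension and the best region is unique, the selected region *equals* the best one with probability tending to one. They also state bounds of order $n^{-1/2}$ on the average linear cost, which is the expected shortfall in captured change, and remark that the true decay may be faster.

Exact recovery is a strong demand. For disks no estimator meets it (Example 1), so that theorem needs a different hypothesis. In this paper we find the classes for which the empirical maximizer achieves exact recovery, and the much larger family for which some estimator does. The same condition decides whether the rate $n^{-1/2}$ can be replaced by a fixed faster one.

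### 1.1. Related Work

Deciding exactly among countably many hypotheses goes back to Cover [3]; see also [4]. One lists the hypotheses and prefers the earliest that fits the data. We use this idea, but our classes may be uncountable, so the list must be built from the data.

The closest results concern universal learning rates [5]. For agnostic classification, Hanneke and Moran [6] show that near-exponential rates are achievable exactly when the class has no infinite Littlestone tree. Otherwise no fixed rate $o(n^{-1/2})$ is achievable. Their learner may leave the class, and the best risk need not be attained. In change estimation the estimand is a member of the class, and the estimate must be one too. This moves the dividing line: disks with rational parameters have an infinite Littlestone tree, yet admit near-exponential rates here. Hanneke and Xu [7] classify the rates of empirical risk minimization. Our lower bounds adapt the tree and eluder-sequence constructions of [6, 7].

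Countability also appears in noiseless prediction with finitely many mistakes. Wu and Santhanam [8] characterize this for a given sampling distribution. Lu [9] gives an order-theoretic characterization for arbitrary sequences, which reduces to countability on countable domains. Prediction does not require naming a member of the class, which is the main difficulty below.

Our rank is modeled on the ordinal Littlestone dimension [5] and on Morley rank. Its analysis uses the Kunen–Martin argument and Mycielski's generic Cantor sets (see [12]), and the method of Harrington's proof of Silver's theorem [11, 15]. Making independent batches reproduce one fixed set is the global stability idea of Bun, Livni and Moran [10].

### 1.2. Summary of Results and Organization

For Borel-parametrized classes, and pairs of distributions whose largest change is attained, there are three regimes.

| Class | Empirical maximizer | Best error probability |
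|---|---|---|
| Finite separation | exactly consistent | exponential |
| Countable traces, without finite separation | not exactly consistent | $e^{-o(n)}$ |
| All others | not exactly consistent | $1$ for some pair |

The main result is the upper bound in the second row. It needs no assumption on VC-dimension. It does need randomization, unless the best region is unique. It is an existence result, and we make no claim of computability.

Sections 2 and 3 give the model and the criteria. Section 4 states the main theorem and analyzes the estimators. Section 5 constructs the samplers on which the new estimator rests. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. PROBLEM STATEMENT

Let $X$ be a Polish space, such as the plane. A *Borel class* is a nonempty family $\mathcal A=\{A_\theta:\theta\in\Theta\}$, where $\Theta$ is Polish and $\{(\theta,x):x\in A_\theta\}$ is Borel. This is the measurability assumption of [5, 6]. It is in force except in Example 3.

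The data are $n$ independent *observations* from $P_1\times P_2$, where $P_1,P_2$ are unknown Borel distributions on $X$. We write $S_1,S_2$ for the two empirical measures. An *estimator* maps the data and an independent sequence $u\in\{0,1\}^{\mathbb N}$ of fair bits to a set $\hat A_n\in\mathcal A$. The relation $x\in\hat A_n$ must be universally measurable. The estimator is *deterministic* if it ignores $u$.

## 3. ESTIMATION FORMULATION

Let $f$ be either of the two metrics used in [1, 2]:
$$f_d(x,y)=|x-y|,\qquad f_\phi(x,y)=\frac{|x-y|}{\sqrt{(x+y)/2}},\quad f_\phi(0,0)=0.$$
For a Borel set $B$, put $F(B)=f(P_1(B),P_2(B))$ and $\hat F(B)=f(S_1(B),S_2(B))$. Let $F^*=\sup_{A\in\mathcal A}F(A)$. Both metrics satisfy $f(x,y)\le\sqrt{2|x-y|}$, so
$$|\hat F(B)-F(B)|\le\sum_{i=1}^2\sqrt{2|S_i(B)-P_i(B)|}.\tag{1}$$
The *empirical maximizer* maximizes $\hat F$ over $\mathcal A$, with any measurable rule for ties.

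**Definition 1 (Exact consistency)** *A set $A\in\mathcal A$ is optimal if $F(A)=F^*$. The pair $(P_1,P_2)$ is attained if it has an optimal set. The error probability and the average linear cost are*
$$e_n=\Pr\{F(\hat A_n)<F^*\},\qquad R_n=\mathbb E[F^*-F(\hat A_n)].$$
*An estimator is exactly consistent if $e_n\to0$ for every attained pair.*

Note that $R_n\le\sqrt2\,e_n$. If there is just one optimal set $A^*$, then $e_n=\Pr\{\hat A_n\ne A^*\}$.

**Definition 2** *The class has finite separation if, for any two points, only finitely many members contain exactly one of them. It has countable traces if $\{A\cap Y:A\in\mathcal A\}$ is countable for every countable $Y\subseteq X$.*

Finite separation implies countable traces. Singletons have finite separation. Countable classes have countable traces. So does the class of all plane algebraic curves, which has infinite VC-dimension: by linear algebra, a trace is determined by the degree and finitely many of its points. Disks and rectangles do not have countable traces.

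## 4. CHANGE ESTIMATOR AND CONSISTENCY

**Theorem 1** *Let $\mathcal A$ be a Borel class and let $f\in\{f_d,f_\phi\}$.*

1. *The empirical maximizer is exactly consistent if and only if $\mathcal A$ has finite separation. In that case its $e_n$ decays exponentially for every pair. Otherwise there is an attained pair on which every exactly consistent estimator has $e_n\ge e^{-o(n)}$.*

2. *Suppose $\mathcal A$ has countable traces, and let $\psi(n)=o(n)$. Some estimator has $e_n\le e^{-\psi(n)}$ for every attained pair and all $n\ge n_0(P_1,P_2)$. A deterministic estimator achieves this on all pairs with exactly one optimal set.*

3. *Suppose $\mathcal A$ does not have countable traces. Take any estimator and any positive sequence $r_n=o(n^{-1/2})$. There is an attained pair with $e_n=1$ for all $n$. There is also an attained pair with $R_n>r_n$ for infinitely many $n$. In both, the optimal set is unique up to null sets and complementation.*

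We prove the upper bounds in Sections 4 and 5, and the lower bounds in Section 6.

### 4.1. Classes with Finite Separation

**Proposition 1** *Under finite separation, the error probability of the empirical maximizer decays exponentially for every pair.*

*Proof:* Assume $F^*>0$, since otherwise every set is optimal. Fix $x_0$, and form $\mathcal A'$ by complementing the members that contain $x_0$. Each point $x$ lies in a finite number $N(x)$ of members of $\mathcal A'$.

For $\delta>0$, only finitely many members of $\mathcal A'$ have $P_i$-measure at least $\delta$. Otherwise the limsup of a sequence of them would be nonempty. Hence only finitely many $A\in\mathcal A$ have $F(A)\ge F^*/2$. So the pair is attained, and every non-optimal set falls short of $F^*$ by at least some $\gamma>0$.

The sets $\{N>K\}$ are analytic. Given $\epsilon>0$, we can therefore choose $K\ge1$ and a Borel set $X_0\subseteq\{N\le K\}$ with $P_i(X_0)\ge1-\epsilon$ for both $i$. On $X_0$, the class $\mathcal A'$ has VC-dimension at most $1+\log_2K$. The VC inequality [17] and Hoeffding's inequality give $\sup_A|S_i(A)-P_i(A)|\le3\epsilon$ outside an event of exponentially small probability. For small $\epsilon$, (1) then gives $\sup_A|\hat F(A)-F(A)|<\gamma/2$. ∎

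### 4.2. Classes with Countable Traces

**Definition 3 (Pure sampler)** *A pure sampler with center $h\subseteq X$ is a continuous map $\sigma:\{0,1\}^{\mathbb N}\to\Theta$ such that*
$$\Pr_u\{x\in A_{\sigma(u)}\}=1_h(x)\quad\text{for every }x\in X.$$

The center is Borel but need not belong to $\mathcal A$. For example, a line through the origin $o$ with uniformly random direction has center $\{o\}$. By Fubini's theorem, $P(A_{\sigma(u)}\triangle h)=0$ almost surely, for every distribution $P$. Thus
$$F(h)=F(A_{\sigma(u)})\le F^*\quad\text{almost surely}.\tag{2}$$

**Proposition 2** *Suppose $\mathcal A$ has countable traces. There are universally measurable maps $\sigma_1,\sigma_2,\dots$, where $\sigma_j$ sends $j$ observations to a pure sampler, with the following property. For every pair and every $A\in\mathcal A$, there are an index $j$ and a fixed set $h$ such that $P_1(A\triangle h)=P_2(A\triangle h)=0$ and the output of $\sigma_j$ has center exactly $h$ with positive probability.*

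The proof is in Section 5. We may assume $\psi(n)\ge\sqrt n$. Put $L=\lceil(n/\psi(n))^{1/5}\rceil$ and $N=\lfloor n/(2L)\rfloor$.

**Definition 4 (Estimator)**

1. *Form $N$ disjoint batches of $L$ observations. For each $j\le L$, apply $\sigma_j$ to the first $j$ observations of every batch.*
2. *The level of a center $h$ is the least $r\le L$ such that, for some $j\le r$, the map $\sigma_j$ gives center $h$ in at least $N/r$ batches. Centers that have a level are candidates.*
3. *Compute $\hat F$ for the candidates from the remaining observations. Among those within $1/L$ of the largest value, select one of least level.*
4. *Output $A_{\sigma(u)}$, where $\sigma$ is a sampler that produced the selected center.*

*Ties are resolved by order of appearance. If there is no candidate, output a fixed member of $\mathcal A$.*

Equality of centers is a coanalytic relation on samplers, so this rule is universally measurable.

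*Proof:* [Theorem 1, part 2] Apply Proposition 2 to an optimal set. We obtain $j^*$ and a center $h^*$, of probability $p>0$, with $F(h^*)=F^*$. Put $r=\max(j^*,\lceil2/p\rceil)$, so that $r\le L$ for large $n$. Let $\mathcal H$ be the finite family of centers that have probability at least $1/(4r)$ under some $\sigma_j$ with $j\le r$. We exclude three events, using Hoeffding's inequality each time.

First, $h^*$ fails to have level at most $r$ with probability at most $e^{-Np^2/2}$.

Second, some center outside $\mathcal H$ has level at most $r$ with probability at most
$$rN\Pr\{\mathrm{Bin}(N-1,1/(4r))\ge N/r-1\}\le rNe^{-N/(4r^2)}$$
for large $N$. Here we condition on one batch that produces this center and take a union bound.

Third, there are at most $L^2$ candidates, and they are independent of the remaining observations. By (1), some candidate has $|\hat F-F|>1/(2L)$ with probability at most $4L^2e^{-n/(1024L^4)}$.

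Since $n/(L^4\psi(n))\to\infty$, these probabilities sum to at most $e^{-\psi(n)}$ for large $n$. Outside the three events, (2) shows that $h^*$ is within $1/L$ of the largest empirical value. The selected center $h$ therefore has level at most $r$, belongs to $\mathcal H$, and satisfies $F(h)\ge F^*-2/L$. As $\mathcal H$ is finite and $L\to\infty$, this forces $F(h)=F^*$ for large $n$. By (2), the output is almost surely optimal.

If $A^*$ is the only optimal set, then $A_{\sigma(u)}=A^*$ almost surely, so $h=A^*$. The deterministic estimator outputs $h$ when $\Pr_u\{A_{\sigma(u)}=h\}=1$, which is a coanalytic condition on $\sigma$. Otherwise it outputs a fixed member. ∎

## 5. CONSTRUCTION OF THE SAMPLERS

Throughout this section $\mathcal A$ has countable traces. Let $\mathcal N=\mathbb N^{\mathbb N}$. We may take $\Theta=X=\mathcal N$, because $\Theta$ is a continuous image of $\mathcal N$ and $X$ is Borel isomorphic to a Borel subset of $\mathcal N$. Classical facts about Borel and analytic sets are taken from [12]. To prove Proposition 2, we establish three lemmas.

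### 5.1. A Rank for Sets of Parameters

The two *sides* of $B\subseteq\Theta$ at $x$ are $B^{x,i}=\{\theta\in B:1_{A_\theta}(x)=i\}$, for $i=0,1$.

**Definition 5** *By recursion on countable ordinals $\alpha$, let $I_\alpha$ consist of the sets covered by countably many Borel sets, each of which is $\beta$-simple for some $\beta<\alpha$. A set is $\alpha$-simple if, at every $x$, at least one of its sides is in $I_\alpha$.*

Thus $I_0=\{\emptyset\}$, and the $I_\alpha$ are increasing $\sigma$-ideals.

**Lemma 1** *$\Theta\in I_\alpha$ for some countable $\alpha$.*

*Proof:* Suppose not. The Borel set of triples $(\theta,x,1_{A_\theta}(x))$ is the image of a closed set $C\subseteq\mathcal N$ under a continuous injection $\varphi$. Let $w(\theta,x)\in C$ be the preimage of the triple. Then $w$ is Borel.

A *configuration of depth $k$* consists of points $x_s$, for binary strings $s$ of length less than $k$, and nonempty Borel sets $B_t$, for strings $t$ of length $k$. We require that whenever $si$ is a prefix of $t$, all $\theta\in B_t$ have $1_{A_\theta}(x_s)=i$ and share the first $k$ digits of $w(\theta,x_s)$. The array of these digits is the *type* of the configuration. A type is *good* if, for every countable $\beta$, it has a configuration with all $B_t\notin I_\beta$. By assumption, the type of depth zero is good.

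Every good type extends to a good type of the next depth. Indeed, given $\beta$, take a configuration with all $B_t\notin I_{\beta+1}$. No $B_t$ is $\beta$-simple, so both its sides at some point $x_t$ are outside $I_\beta$. Since $I_\beta$ is a $\sigma$-ideal, we can shrink each side to fix the required digits while staying outside $I_\beta$. There are countably many resulting types. One of them occurs for unboundedly many $\beta<\omega_1$ and is therefore good.

Take an infinite chain of good types. At depth $k$ choose a configuration, with points $x_s^k$, and elements $\theta_t^k\in B_t$. For every infinite binary string $b$ with prefix $si$, the sequence $w(\theta^k_{b|k},x_s^k)$ converges in $C$. Applying $\varphi$ gives limits $x_s^k\to x_s$ and $\theta^k_{b|k}\to\theta_b$ with $1_{A_{\theta_b}}(x_s)=i$. Distinct $b$ thus give distinct traces on the countable set $\{x_s\}$, a contradiction. ∎

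### 5.2. Small Sets Are Meager

We use the notation of effective descriptive set theory [13]. For $a\in\mathcal N$, the countably many $\Sigma^1_1(a)$ sets are the analytic sets with a code computable from $a$. Their complements are $\Pi^1_1(a)$, and sets of both kinds are $\Delta^1_1(a)$. Let $W_{e,a}$, $e\in\mathbb N$, be the standard enumeration of the $\Sigma^1_1(a)$ subsets of $\mathcal N$. Tuples are coded as single parameters, and $a\succeq c$ means that $a$ computes $c$.

Call a property of sets *$c$-coanalytic* if $\{(e,a):W_{e,a}\text{ has the property}\}$ is $\Pi^1_1(c)$. The hyperjump $J(a)=\{e:W_{e,a}\ne\emptyset\}$ computes every $\Delta^1_1(a)$ point. Each of its bits is the indicator of an analytic set, so $J$ and $J\circ J$ are universally measurable. We need three known facts.

**(F1)** *Reflection* [14], with the coding of $\Delta^1_1$ sets [13]. If a property is $c$-coanalytic and $a\succeq c$, every $\Sigma^1_1(a)$ set with the property lies in a $\Delta^1_1(a)$ set with it. The relation "$\theta$ lies in a $\Sigma^1_1(c,a)$ set with the property" is $\Pi^1_1(c)$ in $(a,\theta)$.

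**(F2)** *Gandy–Harrington topology* [15]. The $\Sigma^1_1(a)$ sets are a base for a topology $\tau_a$, finer than the usual one, in which no nonempty open set is meager. Call a family of nonempty $\Sigma^1_1(a)$ sets *dense* if every nonempty $\Sigma^1_1(a)$ set contains a member. There are countably many dense families such that a decreasing sequence of nonempty $\Sigma^1_1(a)$ sets has nonempty intersection whenever it eventually lies inside a member of each family.

**(F3)** *Category and measure* [13, 16]. Every comeager $\Pi^1_1(a)$ subset of $\mathcal N$ contains a $\Delta^1_1(a)$ point (Thomason–Hinman). If $E\subseteq\mathcal N\times\{0,1\}^{\mathbb N}$ is $\Sigma^1_1(a)$, then the set of $z$ whose section $E_z$ is null is $\Pi^1_1(a)$.

Let $K_\alpha(a)$ be the set of $\theta$ lying in no $\Sigma^1_1(a)$ set that is $\beta$-simple for some $\beta<\alpha$.

**Lemma 2** *For every countable $\alpha$ there is $c_\alpha$, computing a Borel code of the class, such that membership in $I_\alpha$ is $c_\alpha$-coanalytic and, for all $a\succeq c_\alpha$:*

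*(i) $K_\alpha(a)$ is $\Sigma^1_1(a)$, and its complement is in $I_\alpha$;*

*(ii) $B\cap K_\alpha(a)$ is $\tau_a$-meager for every $B\in I_\alpha$;*

*(iii) a $\Sigma^1_1(a)$ set is in $I_\alpha$ if and only if it misses $K_\alpha(a)$.*

*Proof:* We use induction on $\alpha$. The case $\alpha=0$ is immediate. By the induction hypothesis, the set of $(e,a)$ such that $W_{e,a}$ is $\beta$-simple for some $\beta<\alpha$ is coanalytic. Choose $c_\alpha$ so that this set is $\Pi^1_1(c_\alpha)$ and $c_\alpha\succeq c_\beta$ for all $\beta<\alpha$. Then (F1) gives (i).

For (ii), we first show:
$$\text{a }\tau_a\text{-meager set is }\tau_{(a,x)}\text{-meager for }\tau_a\text{-comeager many }x.\tag{3}$$
It suffices to show that a dense $\tau_a$-open set $O$ stays dense for such $x$. Every $\Sigma^1_1(a,x)$ set is a section $E_x$ of one of the countably many $\Sigma^1_1(a)$ sets $E\subseteq X\times\Theta$. So it is enough that
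$$M=\{x:E_x\ne\emptyset,\ E_x\cap O=\emptyset\}$$
be $\tau_a$-nowhere dense. Let $V$ be a $\Sigma^1_1(a)$ set that meets $M$. The nonempty $\Sigma^1_1(a)$ set $\bigcup_{x\in V}E_x$ meets some $\Sigma^1_1(a)$ set $O'\subseteq O$. Then $\{x\in V:E_x\cap O'\ne\emptyset\}$ is a nonempty $\tau_a$-open subset of $V$ that misses $M$. This proves (3).

Suppose (ii) fails. Then some Borel $\beta$-simple set $B$, with $\beta<\alpha$, is nonmeager in $K_\alpha(a)$. By the Baire property, $W\setminus B$ is $\tau_a$-meager for some nonempty $\Sigma^1_1(a)$ set $W\subseteq K_\alpha(a)$. By the definition of $K_\alpha(a)$, the set $W$ is not $\beta$-simple. Hence
$$\{x:W^{x,0}\notin I_\beta\text{ and }W^{x,1}\notin I_\beta\}$$
is a nonempty $\Sigma^1_1(a)$ set. By (3) and (F2), it contains an $x$ for which $W\setminus B$ is $\tau_{(a,x)}$-meager.

Choose $i$ with $B^{x,i}\in I_\beta$. By the induction hypothesis, $W^{x,i}\cap K_\beta(a,x)$ is nonempty and $\tau_{(a,x)}$-open. It is covered by $W\setminus B$ and $B^{x,i}\cap K_\beta(a,x)$, both of which are meager. This contradicts (F2).

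Part (iii) follows from (i), (ii) and (F2). Finally, for arbitrary $a$, we have $W_{e,a}\in I_\alpha$ exactly when $W_{e,a}\cap K_\alpha(c_\alpha,a)=\emptyset$. By (F1), this condition is $\Pi^1_1(c_\alpha)$. ∎

### 5.3. From Meager Sets to Null Sets

Suppose $U$ is $\beta$-simple and $U\notin I_\beta$. At each $x$, exactly one side of $U$ is in $I_\beta$. We call it the *small side*, and put
$$h(U)=\{x:U^{x,0}\in I_\beta\}=\{x:U^{x,1}\notin I_\beta\}.$$
The next lemma makes the probability of disagreeing with $h(U)$ zero at every point.

**Lemma 3** *If such a set $U$ is $\Sigma^1_1(a)$, with $a\succeq c_\beta$, then $J(J(a))$ computes a pure sampler with center $h(U)$.*

*Proof:* The two formulas for $h=h(U)$ show that it is $\Delta^1_1(a)$.

*Step 1: a generic parameter.* Put $V_0=U\cap K_\beta(a)$, which is nonempty. Given $z\in\mathcal N$, obtain $V_{k+1}$ from $V_k$ as follows. Intersect with $W_{z_k,a}$ if the result is nonempty. Then intersect with the first cylinder of length $k+1$ that leaves the set nonempty. The cylinders determine a point $\pi(z)$. The map $\pi$ is continuous and computable from $J(a)$.

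For any dense family, the set of $z$ for which some $V_k$ lies inside a member is open and dense. By (F2), for comeager many $z$ the point $\pi(z)$ lies in every $V_k$ and avoids a given $\tau_a$-meager set. Applying Lemma 2(ii) to the small side at $x$ shows that
$$E_x=\{z:x\in A_{\pi(z)}\triangle h\}$$
is meager in $\mathcal N$, for every $x$.

*Step 2: a generic sampler.* Let $Q$ be the space of arrays $q=(q_s)$ that assign a nonempty finite string of integers to each finite binary string $s$. With the product of discrete topologies, $Q$ is computably homeomorphic to $\mathcal N$. Let $z_q(u)$ be the concatenation $q_{u|0}\,q_{u|1}\,q_{u|2}\cdots$. For a countable set $Z\subseteq X$, listed as a sequence, put
$$D(q,Z)=\Big\{u:z_q(u)\in\bigcup_{x\in Z}E_x\Big\}.$$

Fix $s$, and let $[s]$ be the set of $u$ that extend it. Write $q=(q',q'')$, where $q'$ holds the coordinates indexed by prefixes and extensions of $s$. The measure of $D(q,Z)\cap[s]$ is a Borel function of $(q',Z)$. For each rational $r$, the Jankov–von Neumann theorem selects a $Z$ that makes this measure exceed $r$, when one exists. Merging these selections gives a Baire measurable choice $Z_s(q')$ that maximizes the measure.

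For fixed $q'$, comeager many $q''$ satisfy $D(q,Z_s)\subseteq[s]$. To see this, let $O\subseteq\mathcal N$ be dense and open, and suppose finitely many coordinates of $q''$ are specified. Choose a depth $l>|s|$ beyond them, and specify all shallower coordinates. For each string $t$ of length $l$ that does not extend $s$, choose $q_t$ so that $z_q([t])\subseteq O$. Thus a dense open set of $q''$ sends the whole complement of $[s]$ into $O$. The claim follows because $\bigcup_{x\in Z_s}E_x$ is meager.

By the Kuratowski–Ulam theorem, comeager many $q$ satisfy
$$D(q,Z_s)\setminus[s]\ \text{ is null for every }s.\tag{4}$$

*Step 3: counting traces.* Fix such a $q$ and any $x\in X$. By maximality of $Z_s$, almost every point of $D(q,\{x\})\cap[s]$ lies in $D(q,Z_s)$. Together with (4), this shows that for almost every $u\in D(q,\{x\})$,
$$u\in[s]\iff u\in D(q,Z_s)\qquad\text{for all }s.$$
The right side depends only on the trace of $A_{\pi(z_q(u))}$ on the countable set $\bigcup_sZ_s$. The left side, as $s$ varies, determines $u$. There are countably many traces, so $D(q,\{x\})$ is countable apart from a null set. Hence it is null.

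Thus $\pi\circ z_q$ is a pure sampler with center $h$ for comeager many $q$. By (F3), the set of all $q$ with this property is $\Pi^1_1(J(a))$, and it has a member computable from $J(J(a))$. ∎

*Proof:* [Proposition 2] Take $\alpha$ from Lemma 1, and take $c\succeq c_\beta$ for all $\beta\le\alpha$. Given a list $\xi$ of $k$ observations and an index $m$, consider the $m$th program with oracle $J(J(c,\xi))$. Return the map it computes if that map is a pure sampler, and a fixed constant sampler otherwise. Totality on $\{0,1\}^{\mathbb N}$ is a Borel condition on the oracle, and purity is coanalytic. So these countably many rules are universally measurable. List them as $\sigma_1,\sigma_2,\dots$, with $\sigma_j$ reading at most $j$ observations.

Fix a pair and $A=A_\theta$. Let $\beta$ be least such that, for some $k$ and $e$, the event
$$G=\{\xi\in(X^2)^k:\ U_\xi:=W_{e,(c,\xi)}\text{ is }\beta\text{-simple and contains }\theta\}$$
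has positive probability. Such events are universally measurable by Lemma 2. Also $\beta\le\alpha$, because $\Theta$ is $\alpha$-simple. By minimality, $\theta\in K_\beta(c,\zeta)$ for almost every list $\zeta$ of any given length. By Lemma 2(iii), almost surely
$$\theta\text{ lies in no }\Sigma^1_1(c,\zeta)\text{ member of }I_\beta.\tag{5}$$

We use (5) three times. With $\zeta=\xi$, it gives $U_\xi\notin I_\beta$. So $h(U_\xi)$ is defined for almost every $\xi\in G$.

Next, let $\zeta$ be $\xi$ followed by one more observation $(x,x')$. Then $\theta$ avoids the small sides of $U_\xi$ at $x$ and at $x'$. By Fubini's theorem, $P_i(A\triangle h(U_\xi))=0$ for both $i$ and almost every $\xi\in G$.

Finally, let $\zeta=(\xi,\xi')\in G\times G$. If $h(U_\xi)$ and $h(U_{\xi'})$ differ at any point, the two small sides at that point cover $U_\xi\cap U_{\xi'}$. This intersection is then in $I_\beta$ and contains $\theta$, which (5) excludes almost surely. By Fubini's theorem, $h(U_\xi)$ equals one fixed set $h$ for almost every $\xi\in G$.

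By Lemma 3, for each such $\xi$ some program returns a sampler with center $h$. One of the countably many programs does so with positive probability. ∎

## 6. LOWER BOUNDS

Our constructions start from two points $x_+,x_-$ and the pair
$$P_1=0.9\,\delta_{x_+}+0.1\,\delta_{x_-},\qquad P_2=\delta_{x_-}.$$
We move a small total mass from $x_-$ to other points. Call a set *admissible* if it contains $x_+$ but not $x_-$. For $f_d$, we replace every member containing $x_-$ by its complement, which changes neither $F$ nor $\hat F$. For $f_\phi$, we have $f_\phi(0.9,0)>f_\phi(0.1,1)$. In both cases, if the moved mass is small enough, admissible sets beat all other members by a fixed margin.

Near $(0.9,0)$, both metrics are smooth and satisfy
$$\partial_1f>0,\qquad 1\le-\partial_2f/\partial_1f\le3.\tag{6}$$
A point has *weight $m$ favoring inclusion* if its masses under $(P_1,P_2)$ are $(4m,m)$, and *favoring exclusion* if they are $(m,4m)$. By (6), switching an admissible set to the favored label raises $F$ by an amount of exact order $m$.

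### 6.1. Classes without Finite Separation

**Proposition 3** *Without finite separation, there is an attained pair on which the empirical maximizer has $\limsup e_n>0$ and every exactly consistent estimator has $e_n\ge e^{-o(n)}$.*

*Proof:* Choose $x_\pm$ so that the family $\mathcal B$ of admissible members is infinite. We construct an attained pair $P$, finitely supported pairs $Q_k$, and constants $C,M$ such that, for large $k$:

(a) $\mathrm{KL}(Q_k\|P)\le C2^{-k}$ for one observation;

(b) no set is optimal for both $P$ and $Q_k$;

(c) under $Q_k$ with $n=M2^k$, the empirical maximizer is not $P$-optimal with probability at least $1/2$.

This suffices. By data processing, an event of probability at least $1/2$ under $Q_k$ has probability at least $\frac14\exp(-2nC2^{-k})$ under $P$. So (c) gives the first claim. For the second, use (b) and exact consistency at $Q_k$, letting $n\to\infty$ and then $k\to\infty$.

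*Case 1.* Suppose there are $B\in\mathcal B$ and points $y_1,y_2,\dots$ such that, for each $k$, some member of $\mathcal B$ first disagrees with $B$ at $y_k$. Let $P$ give $y_j$ weight $\eta2^{-j}$ favoring the label of $B$, with $\eta$ small. Obtain $Q_k$ by reversing the preference at $y_k$ and returning all later weights to $x_-$.

The $\chi^2$-divergence is $O(2^{-k})$, which gives (a). Optimal sets for the two pairs disagree at $y_k$, which gives (b). By Chebyshev's inequality and a geometric sum, all empirical masses under $Q_k$ are within a small fixed relative error of their means with probability $1-O(1/M)$. By (6), the empirical maximizer then follows every preference. This gives (c).

*Case 2.* Suppose there is no such sequence, and fix $B\in\mathcal B$. Whenever possible, choose a point at which infinitely many remaining members agree with $B$ and at least one does not, and discard those that do not. This process stops, after points $y_1,\dots,y_r$. It leaves an infinite family $\mathcal B'$ such that, at each point, either all members or only finitely many agree with $B$.

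Choose $z_0,z_1,\dots$ recursively. All but finitely many members of $\mathcal B'$ disagree with $B$ at each of $z_0,\dots,z_{k-1}$. Let $z_k$ be a point at which two of them differ. Let $H$ be a countable admissible set that agrees with $B$ at every $y_j$ and disagrees at every $z_k$. For each $k$, some member of $\mathcal B'$ first disagrees with $H$ at $z_k$. Since we are not in Case 1, no member of $\mathcal B$ agrees with $H$ at every $z_k$.

Take small weights $\eta\gg\eta'\gg\eta''$. Give each $y_j$ weight $\eta$, and each $z_k$ with $k\ge1$ weight $\eta''2^{-k}$, all favoring $H$. As $t$ runs from $0$ to $1$, let the masses at $z_0$ move linearly from weight $\eta'$ favoring $H$ to weight $\eta'$ favoring $B$. Let $\mathcal E$ be the finite family of members of $\mathcal B'$ that agree with $B$ at $z_0$.

Members outside $\mathcal B'$ are worse than $B$, and members of $\mathcal B'\setminus\mathcal E$ are strictly worse than $H$. The continuous function $\max_{\mathcal E}F-F(H)$ is negative at $t=0$ and positive at $t=1$. By (6), it increases at a rate bounded away from zero. Let $P$ be the pair at its zero $t_0$. Then $P$ is attained, and its optimal sets lie in $\mathcal E$.

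Obtain $Q_k$ by taking $t=t_0-2^{-k/2}$ and returning the weights after $z_k$ to $x_-$. Again the $\chi^2$-divergence is $O(2^{-k})$. Some member agrees with $H$ on the support of $Q_k$, and it beats every member of $\mathcal E$ by at least a constant times $2^{-k/2}$. This gives (b). Chebyshev's inequality for these $|\mathcal E|+1$ sets gives (c) when $M$ is large. ∎

Propositions 1 and 3 prove part 1 of Theorem 1.

### 6.2. Classes with Uncountably Many Traces

*Proof:* [Theorem 1, part 3] Let the countable set $Y$ carry uncountably many traces, and let $\nu$ be a distribution on $Y$ that charges every point. For a trace $B\ne\emptyset,Y$, put $P_1=\nu(\cdot\mid B)$ and $P_2=\nu(\cdot\mid Y\setminus B)$. The optimal sets are those with trace $B$ or $Y\setminus B$. There are countably many data sets from $Y$. On each, the estimator gives positive probability to countably many traces. Choose $B$ so that neither it nor its complement is among them. Then $e_n=1$ for all $n$.

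For the cost bound, note that the traces form an uncountable analytic subset of $\{0,1\}^Y$, which contains a nonempty perfect set. Splitting this set repeatedly gives a binary tree of points of $Y$. By compactness, the labels along each infinite path are realized by a member of $\mathcal A$. Start a path with labels $1,0$, and call its first two points $x_+,x_-$.

We extend the path and the pair together. At each stage the pair is supported on the path, and the set $B$ of path points labeled $1$ is the unique best admissible subset of the support. Let $x$ be the next point. By (6), there are arbitrarily small $v_1,v_2>0$ with
$$f(P_1(B)+v_1,P_2(B)+v_2)=F(B).$$
Take them so small that, with masses $(v_1,v_2)$ at $x$, the sets $B$ and $B\cup\{x\}$ beat all other admissible subsets.

Let $Q^\pm$ put masses $(v_1\pm\eta/\sqrt n,\ v_2)$ at $x$. Their $\chi^2$-divergence is $O(\eta^2/n)$. So for a small fixed $\eta$ and all large $n$, the two laws of the data are within total variation distance $1/2$. The optimal traces are $B\cup\{x\}$ and $B$, respectively. For every member of $\mathcal A$, its two linear costs sum to at least $c/\sqrt n$, where $c>0$ does not depend on $n$. Hence one of $Q^\pm$ has $R_n\ge c/(4\sqrt n)$.

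Choose $n$ larger than at the previous stage, with $c/(4\sqrt n)>r_n$. Adopt that pair and the corresponding label. For fixed $n$, the cost $R_n$ is continuous in the pair under total variation. So is $F$, uniformly over sets. We can therefore make all later masses so small that, in the limit pair, each inequality $R_n>r_n$ survives, and so does each stage's strict preference for its optimal trace. A member realizing the infinite path is then optimal, and every optimal set has its trace on the path. ∎

### 6.3. Three Examples

**Example 1 (Uniqueness does not rescue disks)** Let $D_r$ be the closed disk of radius $r$ about the origin. For $0<r<1$, let $P_1$ be uniform on $D_r$ and $P_2$ uniform on $D_2\setminus D_r$. Then $D_r$ is the only optimal closed disk. For each $n$, all these laws of the data are dominated by one probability measure, and the events $\{\hat A_n=D_r\}$ are disjoint. So for any estimator, all but countably many $r$ satisfy $\Pr\{\hat A_n=D_r\}=0$ for every $n$. This contradicts Theorem 1 of [1] as stated.

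**Example 2 (Randomization is necessary)** Lines in the plane have countable traces. Given a deterministic estimator, start with the origin $o$ and three other non-collinear points. Enlarge this to a countable set $Y$ that contains a point other than $o$ from every line output on data from $Y$. Let $P_1=\delta_o$, and let $P_2$ be a distribution on $Y\setminus\{o\}$ that charges every point. The optimal lines are those that meet $Y$ exactly in $o$. Such lines exist, and the estimator never outputs one.

**Example 3 (The Borel assumption cannot be dropped)** An Aronszajn tree [18] has height $\omega_1$, countable levels and no uncountable chain. Identify its nodes with distinct points of the plane other than $o$. The countable sets $A_t=\{z:z\le t\}$ form a class of VC-dimension one with countable traces.

For fixed data, the nodes that belong to the estimate with probability at least $\epsilon$ form a subtree with at most $1/\epsilon$ nodes per level. A tree of height $\omega_1$ with finite levels has an uncountable chain, so this subtree has countable height. Letting $\epsilon\to0$, the nodes of positive probability have heights bounded by a countable ordinal.

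Choose a countable limit ordinal $\delta$ that exceeds this bound for all data made of $o$ and nodes below level $\delta$. Let $P_1$ be supported on the predecessors of a node at level $\delta$, charging each of them, and let $P_2=\delta_o$. The pair is attained. For each data set, some predecessor is almost surely omitted, so $e_n=1$ for all $n$.

## 7. CONCLUSION

For Borel classes and attained pairs, the accuracy that can be promised in change estimation has a wide gap. Either the average linear cost can be made almost exponentially small, or no fixed rate $o(n^{-1/2})$ can be guaranteed. Countability of traces decides which case holds, and it also decides whether exact recovery is possible. The empirical maximizer achieves exact recovery only under the much stronger condition of finite separation.

These results bear on the choice of the class $\mathcal A$. Finite VC-dimension is neither necessary nor sufficient for exact recovery, which is possible for all algebraic curves and impossible for disks. We leave open which classes admit an exactly consistent estimator that is also computationally efficient.

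## 8. REFERENCES

[1] T. He, L. Tong, and A. Swami, "Nonparametric change estimation in 2D random fields," in *Proc. IEEE MILCOM*, 2005.

[2] D. Kifer, S. Ben-David, and J. Gehrke, "Detecting change in data streams," in *Proc. VLDB*, 2004.

[3] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Annals of Statistics*, vol. 1, 1973.

[4] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, 1994.

[5] O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff, "A theory of universal learning," in *Proc. STOC*, 2021.

[6] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

[7] S. Hanneke and M. Xu, "Universal rates of ERM for agnostic learning," in *Proc. COLT*, 2025. arXiv:2506.14110.

[8] C. Wu and N. Santhanam, "Non-uniform consistency of online learning with random sampling," in *Proc. ALT*, 2021.

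[9] Z. Lu, "An order-theoretic characterization of consistent inductive inference," arXiv:2609.28551, 2026.

[10] M. Bun, R. Livni, and S. Moran, "An equivalence between private classification and online prediction," in *Proc. FOCS*, 2020.

[11] J. H. Silver, "Counting the number of equivalence classes of Borel and coanalytic equivalence relations," *Annals of Mathematical Logic*, vol. 18, 1980.

[12] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

[13] Y. N. Moschovakis, *Descriptive Set Theory*, 2nd ed. American Mathematical Society, 2009.

[14] L. Harrington, D. Marker, and S. Shelah, "Borel orderings," *Transactions of the American Mathematical Society*, vol. 310, 1988.

[15] A. W. Miller, *Descriptive Set Theory and Forcing*. Springer, 1995.

[16] A. S. Kechris, "Measure and category in effective descriptive set theory," *Annals of Mathematical Logic*, vol. 5, 1973.

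[17] V. N. Vapnik and A. Y. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and its Applications*, vol. 16, 1971.

[18] K. Kunen, *Set Theory: An Introduction to Independence Proofs*. North-Holland, 1980.
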